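# Two-sided rank bounds for kernel matrices on neighbouring hyper-cubes in $d$ dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the matrix of a kernel with $N=n^d$ gridded sources in a hyper-cube and targets in a neighbouring one, the two sharing a face of dimension $s$. Khan, Kandappan and Ambikasaran bounded the rank needed for entrywise accuracy $\delta$ by $O(N^{s/d}\log^{d-s}(N/\delta))$ for $s\ge1$, and by $O(\log N\log^d(\log N/\delta))$ for a shared vertex. We improve both bounds for asymptotically smooth kernels with a singularity of order $|x-y|^\beta$, measuring the error against $\max\{1,n^{-\beta}\}$. This class contains all eight of their test kernels.

For $s\geq 1$ and fixed $\delta$ the power of $N$ disappears: the rank is $O(1)$, $O(\log^3N)$ or $O(\log N)$ according as $\beta>0$, $\beta=0$ or $\beta<0$. Below an explicit threshold $\delta_*$ the rank is $O(N^{s/d}\log^{d-s}(2\delta_*/\delta))$, with a smaller power of the logarithm for harmonic kernels. For a shared vertex and $\beta\ne0$ it is $O(\log^{d+1}(1/\delta))$, independently of $N$.

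We also prove lower bounds for gridded targets, small $\delta$ and large $N$. Below the threshold they match the upper bounds up to constants for every non-polyharmonic power or logarithmic kernel, and for the Laplace kernel in every dimension $d\ge2$. For example, $1/|x-y|$ on two face-sharing unit cubes in 3D needs rank of exact order $\min\{N,(N\log(2/\epsilon))^{2/3}\}$ for entrywise error $\epsilon\le1$. Analogous results hold in the spectral norm for gridded targets when $\beta>-d$.

**Key words.** Numerical rank, singular kernels, entrywise approximation, weak admissibility, lower bounds

## 1. Introduction

Dense kernel matrices occur in integral equations, particle simulations and Gaussian process regression. The fast multipole method [11] and hierarchical matrices compress their blocks that couple well-separated clusters. Weakly admissible formats [13] also compress some blocks that couple touching clusters, and their cost depends on how the rank of those blocks grows with the number of particles $N$.

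Khan, Kandappan and Ambikasaran [19] treated this question in every dimension, for kernels analytic off the diagonal. Let the two hyper-cubes share a face of dimension $s$ (their $d'$). Their main theorems state that relative accuracy $\delta$ in the max norm is reached with rank

$$
O\Big(\log N\,\log^d\frac{\log N}{\delta}\Big)\quad(s=0),\qquad O\Big(N^{s/d}\log^{d-s}\frac N\delta\Big)\quad(1\le s\le d-1).\tag{1.1}
$$

In this article we show that, for asymptotically smooth kernels, the hyper-surface rank has two regimes. The factor $N^{s/d}$ is reached only when $\delta$ falls to a specific negative power of $N$. Above this threshold the rank is bounded by a power of $1/\delta$ times at most $\log^3N$. We prove lower bounds in both regimes for concrete kernels, and we treat the vertex case in the same way.

## 2. Earlier work and what is new

Hackbusch, Khoromskij and Kriemann [13] introduced weak admissibility in one dimension, where adjacent intervals interact with logarithmic rank. Kandappan, Gujjula and Ambikasaran studied the Laplace kernel in 2D [15] and 3D [16]. For face-sharing cubes in 3D they obtain $O(N^{2/3}\log^2(N/\epsilon))$.

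Singh and Ambikasaran [22] extended [19] to independent uniformly distributed particles. Their expected ranks are $O(p\log N)$ and $O(pN^{s/d})$, where $p$ depends on $\delta$ and the kernel. They charge each sub-cube the smaller of its population and its far-field rank, and our stopping rule uses the same comparison. All these results are upper bounds, and all contain $N^{s/d}$ when $s\ge1$.

Random projections give entrywise approximations of logarithmic rank when the factorization norm is bounded [2, 23]. Udell and Townsend [24] and Budzinskiy [6] apply this to smooth kernels, and [6] also covers bounded shift-invariant positive definite kernels. These results do not cover kernels that blow up on the diagonal.

Two of our exponents have precedents in special cases. Exponential sums for $1/x$ [5] give rank $O(\log^2(1/\delta))$ for the kernel $1/r$ in 1D. For integral operators acting across a smooth interface, the power decay of singular values that corresponds to our spectral bound with $s=d-1$ and $N\to\infty$ belongs to the theory of singular Green operators [12].

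We borrow several tools.

- Our multilevel expansion is in the spirit of Beylkin, Coifman and Rokhlin [4].
- The finite-field approximation of the identity matrix goes back to work on widths of octahedra [17, 14]; see also [8].
- Distributing rank over levels is the discretization technique of Maiorov [20] and Höllig [14]. The resulting gain of a factor $k^{-1/2}$ at rank $k$ appears for diagonal matrices in [3].
- Our high-accuracy lower bound starts from M. Riesz's cone integral [21], which exhibits reflection positivity of $r^{-\alpha}$ for $\alpha\ge d-2$, $\alpha>0$; see [9]. A filtering argument lets us use it also when positivity fails.

**Main highlights.**

1. For asymptotically smooth kernels and fixed tolerance, we replace $N^{s/d}$ in (1.1) by at most $\log^3N$ (Theorem 3.8).
2. For the same kernels, the vertex rank is bounded independently of $N$ unless the singularity has order zero (Theorem 3.7).
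3. For radial kernels with a genuine singularity and gridded targets, we prove lower bounds that locate the threshold. For the Laplace kernel and the non-polyharmonic power and logarithmic kernels, they also give the exact power of the logarithm below it (Theorem 3.9).
4. Our smoothness hypothesis is stronger than what the proofs in [19] use. Under their hypothesis alone, we still remove $N$ from the tolerance-dependent logarithms in (1.1) (Proposition 4.3).

**Outline.** Section 3 contains the notation, the tools and the main theorems. Section 4 proves the upper bounds. Section 5 proves the lower bounds and lists special cases. Section 6 discusses weak admissibility.

## 3. Preliminaries

- **Hyper-cubes.** Fix $0\le s\le d-1$ and put $m=d-s$. Let $Y=[0,1]^d$ and $X=[-1,0]^m\times[0,1]^s$. The unit vectors are $\mathbf e_i$. We write $\mathbf e=\mathbf e_1+\dots+\mathbf e_m$ and $\mathbf 1=(1,\dots,1)$.
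- **Sources.** Let $n\ge2$, $h=1/n$ and $N=n^d$. The sources are the centres of the $N$ grid cells of side $h$ in $Y$.
- **Targets.** The targets form any finite subset of $X$. They are *gridded* if they are the $N$ cell centres of $X$.
- **Kernel matrix.** $K$ has entries $F(x,y)\in\mathbb C$, with rows indexed by targets and columns by sources. Approximants may be complex. For real $K$, taking real parts at most doubles their rank.
- **Errors.** $\|A\|_{\max}$ is the largest modulus of an entry. For real $k\ge0$, $E_k(A)$ is the infimum of $\|A-\tilde A\|_{\max}$ over matrices $\tilde A$ of rank at most $k$.
- **Constants.** $c,C>0$ may change from line to line. They depend on $d$ and the kernel, but not on $n$, $\delta$ or the targets. We write $a\asymp b$ for $ca\le b\le Ca$.

**Definition 3.1.** A kernel $F$, smooth in $y\ne x$, has *order* $\beta\in\mathbb R$ if there are $A,\gamma\ge1$ and an integer $\nu\ge1$ such that, for $x\in X$, $y\in Y\setminus\{x\}$ and multi-indices $\mu$,

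$$
|\partial_y^\mu F(x,y)|\le A\,\mu!\,\gamma^{|\mu|}|x-y|^{\beta-|\mu|}\quad\text{whenever }|\mu|\ge\nu\text{ or }|x-y|\ge\tfrac12 .\tag{3.1}
$$

This is a form of the usual asymptotic smoothness condition. We may increase $\nu$, so we assume $\nu\ge\beta+d+1$. We put $g=d-1$ if $d\geq2$ and $F$ is harmonic in $y$, and $g=d$ otherwise.

**Definition 3.2.** Let $\phi_\beta(r)=r^\beta$ for $\beta\neq0$, and $\phi_0(r)=\log r$. A kernel of order $\beta\notin\{2,4,\dots\}$ has *exact order* $\beta$ if $F(x,y)=f(|x-y|)$, where $f$ is continuous on $(0,\infty)$ and

$$
f(r)=P(r^2)+c_1\phi_\beta(r)+o(r^\beta)\qquad(r\to0)
$$

for some polynomial $P$ and some $c_1\ne0$. In this case we also assume $\nu>2\deg P$.

**Definition 3.3.** With $M=\max\{1,h^\beta\}$, the *max-rank* and the *spectral rank* are

$$
r_\delta=\min\{\operatorname{rank}\tilde K:\|K-\tilde K\|_{\max}<\delta M\},\qquad p_\delta=\min\{\operatorname{rank}\tilde K:\|K-\tilde K\|_2<\delta N\}.
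$$

Every statement about $p_\delta$ assumes gridded targets and $\beta>-d$.

Call a matrix *$(D,a)$-factorable* if it equals $UV^T$, where $U$ and $V$ have at most $D$ columns and the product of their largest absolute row sums is at most $a$. By rescaling and concatenating the factors, a sum of $(D_i,a_i)$-factorable matrices is $(\sum D_i,(\sum\sqrt{a_i})^2)$-factorable.

**Lemma 3.4.** If $A$ is $(D,a)$-factorable with $D\ge2$, then for all $k\ge0$,

$$
E_k(A)\le\frac{Ca}{\sqrt{k+2}}\min\Big\{\sqrt{\log D},\ \frac{\log D}{\log(k+2)}\Big\}.
$$

*Proof.* Since $\|U(I-G)V^T\|_{\max}\le a\|I-G\|_{\max}$, it suffices to approximate the identity matrix of order $D$ by a matrix $G$ of rank at most $k$. For $k<4$ take $G=0$.

For $k\ge4$, take the Gram matrix of $D$ independent normalized sign vectors in dimension $\lfloor k\rfloor$. Hoeffding's inequality and a union bound give the first estimate.

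For the second, choose a prime $p\in[\sqrt k/2,\sqrt k]$ and $D$ distinct polynomials over $\mathbb F_p$ of degree less than $\lceil\log D/\log p\rceil$. Two of their graphs have at most $\log D/\log p$ common points. The Gram matrix of the normalized indicator vectors of these graphs has rank at most $p^2$. Its diagonal entries equal $1$, and its other entries are at most $\log D/(p\log p)$. ∎

**Lemma 3.5.** Fix $C_0\ge2$ and $c_0>0$, and let $k\ge1$. Suppose that matrices $A_i$ carry labels $t\in\{0,1,\dots\}$, with at most $t+1$ matrices of label $t$. Suppose that each matrix of label $t$ is $(kC_0^{t+1},a2^{-c_0t})$-factorable. Then

$$
E_{Ck}\Big(\sum_iA_i\Big)\le Cak^{-1/2},\qquad C=C(C_0,c_0).
$$

*Proof.* Allow rank $k_t=k/(t+1)^3$ for each matrix of label $t$. The total rank is at most $Ck$. Since $\log(kC_0^{t+1})\le C(t+1)\log(k_t+2)$, Lemma 3.4 bounds each error by $Ca2^{-c_0t}(t+1)^{5/2}k^{-1/2}$. Summing these errors gives the claim. ∎

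**Lemma 3.6 (quoted results).**

(i) (Carl and Pajor [7].) Let $S$ be an operator from $\ell_1^N$ to a real Hilbert space, and let $1\le k\le N$ be an integer. On some subspace of codimension less than $k$, the norm of $S$ is at most $C\|S\|\sqrt{\log(1+N/k)/k}$.

(ii) (Alon [1, Theorem 9.3].) Let a real $D\times D$ matrix have unit diagonal and off-diagonal entries of modulus at most $\epsilon$, where $D^{-1/2}\le\epsilon<1/2$. Then its rank is at least $c\log D/(\epsilon^2\log(1/\epsilon))$.

(iii) (M. Riesz [21].) Let $\mathcal C=\{(\lambda,\xi)\in\mathbb R\times\mathbb R^{d-1}:\lambda>|\xi|\}$ and $W=\lambda^2-|\xi|^2$. For $t>0$, $w\in\mathbb R^{d-1}$, $\operatorname{Re}\alpha>d$ and $\zeta=(\alpha-d)/2$,

$$
\Gamma(\alpha/2)\,(t^2+|w|^2)^{-\alpha/2}=\frac{2^{1-\alpha}\pi^{1-d/2}}{\Gamma(\zeta+1)}\int_{\mathcal C}e^{-t\lambda+iw\cdot\xi}\,W^\zeta\,d\lambda\,d\xi .
$$

### Main theorems

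Let $0<\delta\le1/2$ and put

$$
L=\log\frac2\delta,\qquad \Lambda=\frac{\log N}{\log(1/\delta)},\qquad \tau=\max\{\beta,0\}+\frac s2 .
$$

For $t>0$ and $\delta\le n^{-t}$, put

$$
L_t=\log\frac{2n^{-t}}\delta,\qquad \mathcal R_t=\min\big\{N,\ N^{s/d}L_t^{\,g(d-s)/d}\big\}.
$$

The threshold in the abstract is $\delta_*=n^{-\tau}$.

**Theorem 3.7 (shared vertex).** Let $s=0$ and let $F$ have order $\beta$. Then

$$
r_\delta\le CL^g\log(2+N/L^g),\qquad\text{and}\qquad r_\delta\le CL^{g+1}\ \text{ if }\beta\ne0 .
$$

For gridded targets and every $\beta>-d$, both bounds hold for $p_\delta$.

**Theorem 3.8 (shared hyper-surface).** Let $1\le s\le d-1$ and let $F$ have order $\beta$.

(a) If $\delta>n^{-\tau}$, then

$$
r_\delta\le C\cdot\begin{cases}\delta^{-2s/(s+2\beta)},&\beta>0,\\ \delta^{-2}\log^3N,&\beta=0,\\ \delta^{-2}\min\{\log N,\Lambda^2\},&\beta<0.\end{cases}
$$

(b) If $\delta\le n^{-\tau}$, then $r_\delta\le C\mathcal R_\tau$.

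(c) Let the targets be gridded and $\beta>-d$. Then $p_\delta\le C\delta^{-s/(\beta+d)}$ if $\delta>n^{-(\beta+d)}$, and $p_\delta\le C\mathcal R_{\beta+d}$ otherwise.

**Theorem 3.9 (lower bounds).** Let the targets be gridded and let $F$ have exact order $\beta$. There are $n_0$ and $\delta_0>0$ such that the following hold for $n\ge n_0$ and $\delta\le\delta_0$. The statements on $p_\delta$ assume $\beta>-d$.

(a) If $s\ge1$, then

$$
r_\delta\ge c\min\{\delta^{-s/\tau},N^{s/d}\},\qquad p_\delta\ge c\min\{\delta^{-s/(\beta+d)},N^{s/d}\}.
$$

If moreover $\beta<0$ and $\delta>n^{-\tau}$, then $r_\delta\ge c\,\delta^{-2}\Lambda$.

(b) Let $F=\phi_\beta(|x-y|)$, where either $\beta+d\notin\{2,4,\dots\}$ (the non-polyharmonic case, $g=d$), or $d\ge2$ and $\beta=2-d$ (the Laplace case, $g=d-1$).

- If $s\ge1$, then $r_\delta\ge c\mathcal R_\tau$ for $\delta\le n^{-\tau}$, and $p_\delta\ge c\mathcal R_{\beta+d}$ for $\delta\le n^{-(\beta+d)}$.
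- If $s=0$ and $L\le\sqrt n$, then $r_\delta$ and $p_\delta$ are at least $cL^g\min\{L,\log N\}$.

**Remark 3.10 (examples).** With $r=|x-y|$, the eight kernels of [19] have the following exact orders.

| Kernel | $\beta$ |
|---|---|
| $H_2^{(1)}(r)$ | $-2$ |
| $1/r,\ e^{ir}/r$ | $-1$ |
| $\log r$ | $0$ |
| $r,\ \sin r,\ (1+r)^{-1/2},\ e^{-r}$ | $1$ |

To check (3.1), take the complex polydisc about $y$ of radius $c(d)r$. On it, $\tilde r(z)=(\sum_i(z_i-x_i)^2)^{1/2}$ is holomorphic and $|\tilde r-r|\le r/2$. For each of these kernels, and for every $\phi_\beta$, the function $f(\tilde r)$ differs from a constant by $O(r^\beta)$ there. Cauchy's estimates give (3.1) with $\nu=1$.

**Remark 3.11 (normalization).** Let $F$ have exact order $\beta$, let the targets be gridded, and let $n$ be large. Then $\|K\|_{\max}\asymp M$ for $\beta\neq0$, and $\|K\|_{\max}\asymp\log N$ for $\beta=0$. Also $\|K\|_2\asymp N$ for $\beta>-d$: the row and column sums are $O(N)$, and $F$ is close to a nonzero constant on some fixed pair of small cubes. So our tolerances agree with the relative tolerances of [19] up to constant factors, except that our max-norm requirement is stricter when $\beta=0$.

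## 4. Rank growth of neighbouring interactions in $d$ dimensions

### 4.1. A multilevel expansion of the kernel matrix

**Lemma 4.1.** Let $F$ have order $\beta$. There are an integer $\kappa$ with $2^\kappa\asymp n$ and an expansion

$$
K=\sum_{j=0}^\kappa\sum_{q\ge0}K_{j,q},\qquad K_{j,q}=U_{j,q}V_{j,q}^T,
$$

with $V_{j,q}$ real, that has the following properties.

(i) The factors have at most $C2^{js}(q+1)^{d-1}$ columns. Their absolute row sums are at most $C2^{-j\beta-q/2}$ and $C2^{-q/2}$ respectively.

(ii) $\operatorname{rank}K_{j,q}\le C2^{js}(q+1)^{g-1}$.

(iii) For gridded targets, $\|K_{j,q}\|_2\le CN2^{-j(\beta+d)-q}$.

(iv) The matrix $K^{>J}=\sum_{j>J}\sum_qK_{j,q}$ has at most $Cn^s(2^{-J}n)^m$ nonzero columns.

(v) Blocks with $q\ge\nu$ and different $j$ are supported on disjoint sets of columns.

*Proof. The tree.* We build families $\mathcal T_j$ of half-open dyadic cubes of side $2^{-j}$, starting from $Y$. A cube $Q\in\mathcal T_j$ is a leaf if $\operatorname{dist}(Q,X)\ge2\gamma2^{-j}$. Otherwise its $2^d$ children belong to $\mathcal T_{j+1}$.

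Every cube of $\mathcal T_j$ lies within distance $C2^{-j}$ of $X$. Hence $\#\mathcal T_j\le C2^{js}$, and these cubes contain at most $Cn^s(2^{-j}n)^m$ sources. Sources are at distance at least $h/2$ from $X$. So each source lies in a leaf of level at most $\kappa$, where $2^\kappa\asymp n$.

*The expansion.* Let $c_Q$ be the centre of $Q$, and let $P_Q$ be the Taylor polynomial of $F(x,\cdot)$ at $c_Q$ of degree $\nu-1$. Let $\Delta_Q=P_Q-P_{\hat Q}$, where $\hat Q$ is the parent and $P_{\hat Y}=0$. If $Q$ is a leaf, add to $\Delta_Q$ all Taylor terms at $c_Q$ of degree at least $\nu$.

By (3.1), the Taylor series converges to $F(x,\cdot)$ on each leaf. Telescoping gives $F(x,y)=\sum_{Q\ni y}\Delta_Q(x,y)$ at every source. For $Q\in\mathcal T_j$ write

$$
\Delta_Q(x,y)=\sum_\mu a_{Q,\mu}(x)\,\big(2^j(y-c_Q)\big)^\mu,\qquad \varrho_Q(x)=2^j|x-c_Q|\ge\tfrac12 .
$$

*The coefficients.* We claim that

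$$
|a_{Q,\mu}(x)|\le C\,2^{-j\beta-|\mu|}\,\varrho_Q(x)^{-d-1}.\tag{4.1}
$$

If $|\mu|\ge\nu$, only leaves contribute, and $\varrho_Q\ge2\gamma$. Then (3.1) gives

$$
|a_{Q,\mu}|\le A2^{-j\beta}\varrho_Q^\beta(\gamma/\varrho_Q)^{|\mu|}\le C2^{-j\beta-|\mu|}\varrho_Q^{\beta-\nu}.
$$

If $|\mu|<\nu$ and $j\ge1$, then $\mu!\,a_{Q,\mu}=2^{-j|\mu|}\partial^\mu(F-P_{\hat Q})(c_Q)$. A point $z$ on the segment from $c_{\hat Q}$ to $c_Q$ satisfies $|x-z|\ge z_1\ge2^{-j-1}$, and hence $|x-z|\ge c|x-c_Q|$. Taylor's theorem gives $|a_{Q,\mu}|\le C2^{-j\nu}|x-c_Q|^{\beta-\nu}$.

In both cases (4.1) follows from $\beta-\nu\le-d-1$. For $j=0$ it follows from (3.1), because $1/2\le|x-c_Y|\le C$.

*The blocks.* Index the columns of the factors by pairs $(Q,\mu)$ with $Q\in\mathcal T_j$ and $|\mu|=q$. Let $U_{j,q}$ have entries $a_{Q,\mu}(x)$. Let $V_{j,q}$ have entries $1_Q(y)(2^j(y-c_Q))^\mu$, which are at most $2^{-q}$ in modulus. There are at most $(q+1)^{d-1}$ such multi-indices, and $\sum_{Q\in\mathcal T_j}\varrho_Q(x)^{-d-1}\le C$. This proves (i), and also (ii) when $g=d$.

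If $F$ is harmonic and $q\ge\nu$, each row of $K_{j,q}$ is, on each leaf, a homogeneous harmonic polynomial of degree $q$ in $y-c_Q$. These form a space of dimension at most $C(q+1)^{d-2}$. This gives (ii), since the finitely many $q<\nu$ only affect the constant.

For $j\le\kappa$, a cube of side $2^{-j}$ contains at most $CN2^{-jd}$ grid points. For gridded targets, the absolute column sums of $U_{j,q}$ and $V_{j,q}$ are therefore at most $CN2^{-jd}2^{-j\beta-q}$ and $CN2^{-jd}2^{-q}$. Schur's test gives (iii). Properties (iv) and (v) follow from the construction. ∎

We set $K_{j,q}=0$ for $j>\kappa$, and $K^{\le J}=K-K^{>J}$.

### 4.2. Rank growth of vertex-sharing domains

*Proof of Theorem 3.7.* Let $p=\lceil C_1L\rceil\ge\nu$, with $C_1$ a large constant. If $p^g>N$, both bounds are trivial. Otherwise choose $J\ge0$ with $p^g\le2^{-Jd}N<2^dp^g$.

Keep $K^{>J}$ and the blocks with $j\le J$ and $q<p$. By (ii) and (iv), their sum has rank at most

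$$
C(J+1)p^g\le CL^g\log(2+N/L^g).
$$

By (i), $\|K_{j,q}\|_{\max}\le CM2^{-q}$. By (v), the discarded levels do not accumulate. So the error is at most $CM2^{-p}<\delta M$.

For the second bound, label $K_{j,q}$ by $t=j+q$ if $\beta>0$, and by $t=\kappa-j+q$ if $\beta<0$. Then $\|K_{j,q}\|_{\max}\le CM2^{-ct}$. The blocks with $t<p$ have total rank at most $Cp^{g+1}$. The others contribute at most $CM\sum_{t\ge p}(t+1)2^{-ct}<\delta M$.

For $\beta>-d$, (iii) gives $\|K_{j,q}\|_2\le CN2^{-c(j+q)}$. Both truncations therefore work in the spectral norm, with the label $t=j+q$. ∎

### 4.3. Rank growth of hyper-surface-sharing domains

**Lemma 4.2.** Let $s\ge1$, let $J\ge0$ and $p\ge1$ be integers, and put $k=2^{Js}p^g$. Then

$$
E_{Ck}(K^{\le J})\le C\,2^{-J(\beta+s/2)-p}.
$$

For gridded targets, $K^{\le J}$ also has an approximation of rank at most $Ck$ with spectral error at most $CN2^{-J(\beta+d)-p}$.

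*Proof.* Fix an integer $b\ge|\beta|+d+1$, and keep the blocks with $q<p+b(J-j)$. Since $s\ge1$, their total rank is at most

$$
C\sum_{j\le J}2^{js}\big(p+b(J-j)\big)^g\le Ck .
$$

For each remaining block write $q=p+b(J-j)+u$ with $u\ge0$, and give it the label $t=J-j+u$. At most $t+1$ blocks have label $t$, and

$$
2^{-j\beta-q}\le2^{-J\beta-p-t},\qquad 2^{-j(\beta+d)-q}\le2^{-J(\beta+d)-p-t}.
$$

Discarding these blocks gives the spectral estimate.

Since $d-1\le g$, a block of label $t$ is $(kC^{t+1},C2^{-J\beta-p-t})$-factorable. Lemma 3.5 approximates their sum with rank $Ck$ and entrywise error $C2^{-J\beta-p}k^{-1/2}$. Finally, $k\ge2^{Js}$. ∎

*Proof of Theorem 3.8.*

*Part (a), $\beta>0$.* Label the blocks of $K^{>J}$ by $t=j-J+q$. Each is $(2^{Js}C^{t+1},C2^{-J\beta-ct})$-factorable. Lemma 3.5, together with Lemma 4.2 for $p=1$, gives

$$
E_{C2^{Js}}(K)\le C2^{-J\tau}\qquad(J\ge0).
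$$

The least $J$ that makes the right side smaller than $\delta$ has $2^{Js}\le C\delta^{-s/\tau}$, as required.

*Part (a), $\beta<0$.* With the label $t=\kappa-j+q$, each block is factorable with $a=CM2^{-ct}$. Discard the blocks with $t>C_1\log n$. For large $C_1$ this costs at most $Mn^{-s/2}/2\le\delta M/2$.

The sum of the other blocks is $(N^C,CM)$-factorable. Lemma 3.4 approximates it with error less than $\delta M/2$ for $k=C\delta^{-2}\log N$. It also does so for $k=C\delta^{-2}\Lambda^2$, because $\Lambda\ge1$ and so $\log k\ge\log(1/\delta)$.

*Part (a), $\beta=0$.* Concatenate all the factors. By (i), $K(x,y)=\sum_i u_x(i)v_y(i)$, where $v_y$ is real and $\|u_x\|_2^2,\|v_y\|_2^2\le C(\kappa+1)$.

Apply Lemma 3.6(i) to the operator from $\ell_1^N$ to $\ell_2$ that sends the unit vector of the source $y$ to $v_y$. It gives a subspace $Z$ of codimension less than $k$. The real and imaginary parts of each row of $K$, viewed as functionals on $Z$, have norm at most $Ck^{-1/2}\log^{3/2}N$. By the Hahn–Banach theorem, they lie within that $\ell_\infty$-distance of the annihilator of $Z$, whose dimension is less than $k$. Hence

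$$
E_k(K)\le Ck^{-1/2}\log^{3/2}N\qquad(k\ge1),\tag{4.2}
$$

which gives the stated bound.

*Part (b).* Let $p=\lceil C_1L_\tau\rceil$. If $p^{g/d}>n$, then $\mathcal R_\tau\ge cN$ and there is nothing to prove. Otherwise choose $J\ge0$ with $p^{g/d}\le2^{-J}n<2p^{g/d}$.

Keep $K^{>J}$ exactly and apply Lemma 4.2 to $K^{\le J}$. The rank is at most

$$
Cn^s(2^{-J}n)^m+C2^{Js}p^g\le Cn^sp^{gm/d}\le C\mathcal R_\tau .
$$

Since $n^{-\beta-s/2}=Mn^{-\tau}$, the error is at most $CMn^{-\tau}p^C2^{-p}$. This is less than $\delta M$ when $C_1$ is large.

*Part (c).* By (iii), $\|K^{>J}\|_2\le CN2^{-J(\beta+d)}$. Lemma 4.2 with $p=1$ then gives rank $C2^{Js}$ and spectral error $CN2^{-J(\beta+d)}$, which proves the first bound. For the second, repeat part (b) with the spectral estimate of Lemma 4.2, replacing $\tau$ by $\beta+d$ and $M$ by $N$. ∎

### 4.4. Rank growth under the original hypothesis

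Call a dyadic sub-cube of $Y$ a *Whitney cube* if its parent touches $X$ but it does not. The proofs in [19] use only the hypothesis of the next proposition, and treat $M_*/\|K\|_{\max}$ as a constant.

**Proposition 4.3.** Fix $\rho>1$. Suppose that, for every target $x$ and every Whitney cube of side at least $h$, the function $F(x,\cdot)$ extends analytically to the product of Bernstein ellipses of parameter $\rho$ around the cube, with modulus at most $M_*$. Then entrywise error less than $\delta M_*$ is reached with rank at most

$$
CL^d\log(2+N/L^d)\quad(s=0),\qquad CN^{s/d}L^{d-s}\quad(s\ge1),
$$

where $C=C(d,\rho)$.

*Proof.* Tensor Chebyshev interpolation with $p$ nodes in each of the $d$ source variables has error at most $CM_*\rho^{-p}$ on each such cube [10]. Take $p=\lceil C_1L\rceil$, so that this error is less than $\delta M_*$. If $p>n$, keep all $N$ columns.

Otherwise choose $J$ with $p\le2^{-J}n<2p$. Interpolate on the Whitney cubes of levels $j\le J$, of which there are at most $C2^{js}$ at level $j$. Keep the other columns, which number at most $Cn^sp^m$. Errors from different cubes lie in different columns. The rank is at most $Cp^d\sum_{j\le J}2^{js}+Cn^sp^m$, which gives both bounds. ∎

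**Remark 4.4.** The arXiv version of [19] obtains the exponent $d-s$ by interpolating in only $d-s$ source variables. Such an interpolant still depends on the other $s$ source variables, so the rank count used there needs a further argument. Proposition 4.3 establishes this exponent by a different route.

## 5. Lower bounds on the rank growth

In this section the targets are gridded. We use the following consequence of the Eckart–Young theorem. If a $D\times D$ matrix $G$ has $k\geq1$ singular values at least $\sigma$, and $\operatorname{rank}\tilde G\le k/2$, then

$$
\|G-\tilde G\|_2\ge\sigma,\qquad \|G-\tilde G\|_{\max}\ge D^{-1}\|G-\tilde G\|_F\ge\sigma D^{-1}\sqrt{k/2}.\tag{5.1}
$$

### 5.1. Moderate accuracy

**Lemma 5.1.** Let $s\ge1$ and let $F$ have exact order $\beta$. Take integers $1\le B\le cn$ and $1\le D\le\lfloor n/(2B)\rfloor^s$, and put $\ell=Bh$. Then every $\tilde K$ of rank at most $cD$ satisfies

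$$
\|K-\tilde K\|_{\max}\ge c\,\ell^\beta D^{-1/2},\qquad \|K-\tilde K\|_2\ge cN\ell^{\beta+d}.
$$

*Proof.* The function $t\mapsto\phi_\beta(\sqrt{m+t^2})$ is not a polynomial. Its $\nu$-th derivative is therefore $(m+t^2)^{\beta/2-\nu}$ times a nonzero polynomial, and has constant sign for large $t$. So there is an integer $t_0\ge0$ for which

$$
H(z)=\sum_{i=0}^\nu(-1)^i\binom\nu i\,\phi_\beta\big(|\mathbf e+(t_0+i)\mathbf e_d+z|\big)
$$

satisfies $H(0)\ne0$. Fix $\eta\in(0,1/4]$ such that $|H(z)-H(0)|\le|H(0)|/2$ for $|z|_\infty\le\eta$.

Let $S=\frac h2\mathbf 1+h\{0,\dots,\lfloor\eta B\rfloor\}^d$, so that $\#S\asymp B^d$. Choose $D$ indices $a\in\{0\}^m\times\{0,\dots,\lfloor n/(2B)\rfloor-1\}^s$. Writing $\pi(A)$ for the uniform probability vector on a set $A$, define

$$
u_a=\pi(S+\ell a-\ell\mathbf e),\qquad v_a=\sum_{i=0}^\nu(-1)^i\binom\nu i\,\pi\big(S+\ell a+\ell(t_0+i)\mathbf e_d\big).
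$$

For $B\le cn$, these vectors are supported on targets and on sources respectively. Let $U$ and $V$ have them as columns. The columns have bounded $\ell_1$-norm. Their supports have bounded overlap, so $\|U\|_2,\|V\|_2\le CB^{-d/2}$.

Put $G=U^TKV$. The $\nu$-th difference annihilates constants and $P(|x-y|^2)$. The diagonal entries of $G$ are therefore all equal to one average of values $c_1\ell^\beta H(z)+o(\ell^\beta)$ with $|z|_\infty\le\eta$. For $\ell\le c$ it follows that $|\operatorname{tr}G|\ge cD\ell^\beta$.

By (3.1) with $|\mu|=\nu$,

$$
|G(a,a')|\le C\ell^\beta(1+|a-a'|)^{\beta-\nu},
$$

so $\|G\|_2\le C\ell^\beta$. The singular values of $G$ sum to at least $|\operatorname{tr}G|$, so at least $cD$ of them exceed $c\ell^\beta$. Apply (5.1) to $\tilde G=U^T\tilde KV$, and use

$$
\|G-\tilde G\|_{\max}\le C\|K-\tilde K\|_{\max},\qquad \|G-\tilde G\|_2\le CB^{-d}\|K-\tilde K\|_2 .
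$$

Since $B^d=N\ell^d$, both estimates follow. ∎

*Proof of Theorem 3.9(a).* For $\beta>0$, take $D$ maximal in Lemma 5.1. The max-norm error is then at least $c\ell^\tau$, and the choice $B=\lceil n(\delta/c)^{1/\tau}\rceil$ gives the bound on $r_\delta$. The same choice with $\beta+d$ in place of $\tau$ gives the bound on $p_\delta$. For $\beta\le0$, take $B=1$, so that $\ell^\beta=M$, and take $D=\min\{\lfloor c^2\delta^{-2}\rfloor,\lfloor n/2\rfloor^s\}$.

It remains to gain the factor $\Lambda$ when $\beta<0$. Let $\epsilon_0=\min\{|\beta|/2,1/8\}$. If $\delta<n^{-\epsilon_0}$, then $\Lambda\le C$ and we are done. Otherwise put $B=\lfloor\sqrt n\rfloor$ and consider the sub-matrix on the points

$$
y_a=h(\tfrac12\mathbf 1+Ba),\qquad x_a=y_a-h\mathbf e,\qquad a\in\{0\}^m\times\{0,\dots,\lfloor n/B\rfloor-1\}^s.\tag{5.2}
$$

Its diagonal entries have modulus at least $cM$. Its other entries have modulus at most $C(Bh)^\beta\le C\delta M$.

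Given an approximant with error less than $\delta M$, divide each row of its corresponding sub-matrix by the diagonal entry and take real parts. This at most doubles the rank. Lemma 3.6(ii), with $\epsilon=C\delta$ and $D\asymp n^{s/2}$, gives $r_\delta\ge c\delta^{-2}\Lambda$. ∎

### 5.2. High accuracy

Now let $F=\phi_\beta(|x-y|)$ be as in Theorem 3.9(b). We pair sources with their mirror images in $\mathbf e^\perp$, which turns part of $K$ into a Hermitian form.

Put $b_i=\mathbf e_i-\mathbf e_{i+1}$ for $1\le i<m$, and $b_i=\mathbf e_{i+1}$ for $m\le i<d$. These vectors form a basis of $\mathbf e^\perp\cong\mathbb R^{d-1}$. For an integer $a\ge0$ and $z\in\mathbb Z_{\ge0}^{d-1}$, let

$$
y(a,z)=h\Big(\tfrac12\mathbf 1+a\mathbf e+\sum_iz_ib_i\Big),\qquad x(a,z)=y(a,z)-(2a+1)h\mathbf e .
$$

Call $(a,z)$ *allowed* if $2a<n$, $z_i\le a$ for $i<m$, and $z_i<n$ for $i\ge m$. The first $m$ coordinates of $\sum z_ib_i$ then lie in $[-a,a]$. So distinct allowed indices give distinct sources and distinct targets. With $w(z)=m^{-1/2}\sum z_ib_i$,

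$$
|x(a,z)-y(a',z')|=h\sqrt m\,\varrho,\qquad \varrho^2=(a+a'+1)^2+|w(z')-w(z)|^2 .
$$

A *test vector* is a vector $u$ supported on allowed indices whose entries sum to zero. Define

$$
\mathcal E(u)=\sum\overline{u(a,z)}\,u(a',z')\,\phi_\beta(\varrho),\qquad \hat u(\lambda,\xi)=\sum u(a,z)\,e^{-a\lambda+i\omega\cdot z},
$$

where $\omega_i=\xi\cdot b_i/\sqrt m$ are linear coordinates on $\mathbb R^{d-1}$. For $d=1$ the variables $z,\xi,\omega$ are absent.

On test vectors, $(h\sqrt m)^\beta\mathcal E$ is the quadratic form of the corresponding sub-matrix of $K$. Suppose that $|\mathcal E(u)|\ge\sigma\|u\|_2^2$ on a $k$-dimensional space of test vectors. By the min–max principle, that sub-matrix then has $k$ singular values at least $c\sigma h^\beta$.

**Lemma 5.2.** Let $\hat u$, as a polynomial in $e^{-\lambda}$, be divisible by $(1-e^{-\lambda})^\nu$. Put $\Phi=e^{-\lambda}|\hat u|^2$, $\zeta=-(\beta+d)/2$ and $\mathcal D\Phi=-\partial_\lambda(\Phi/(2\lambda))$. There is a constant $c_*>0$, independent of $u$, such that

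$$
|\mathcal E(u)|=c_*\Big|\int_{\mathcal C}(\mathcal D^\nu\Phi)\,W^{\zeta+\nu}\Big|.\tag{5.3}
$$

In the Laplace case, with another such constant,

$$
|\mathcal E(u)|=c_*'\int_{\mathbb R^{d-1}}e^{-|\xi|}\,|\hat u(|\xi|,\xi)|^2\,\frac{d\xi}{|\xi|}.\tag{5.4}
$$

*Proof.* The function $\mathcal D^\nu\Phi$ is a linear combination of $\lambda^{i-2\nu}\partial_\lambda^i\Phi$ for $0\le i\le\nu$. By the divisibility assumption it is $O(e^{-\lambda})$ on $\mathcal C$. For large $\operatorname{Re}\alpha$, Lemma 3.6(iii) and $\nu$ integrations by parts in $\lambda$ give

$$
\Gamma(\tfrac\alpha2)\sum\overline{u(a,z)}\,u(a',z')\,\varrho^{-\alpha}=\frac{2^{1-\alpha}\pi^{1-d/2}}{\Gamma(\frac{\alpha-d}2+\nu+1)}\int_{\mathcal C}(\mathcal D^\nu\Phi)\,W^{\frac{\alpha-d}2+\nu}.
$$

The right side is holomorphic for $\operatorname{Re}\alpha>d-2\nu$, so the identity extends to $\alpha=-\beta$. There the left side equals $\Gamma(-\beta/2)\mathcal E(u)$ if $\beta\ne0$. If $\beta=0$ it equals $-2\mathcal E(u)$, because the entries of $u$ sum to zero. This proves (5.3).

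In the Laplace case $\zeta=-1$. Integrating back $\nu-1$ times turns the integral over $\lambda$ into

$$
(\nu-1)!\int_{|\xi|}^\infty\mathcal D\Phi\,d\lambda=(\nu-1)!\,\frac{\Phi(|\xi|,\xi)}{2|\xi|},
$$

which proves (5.4). ∎

**Lemma 5.3.** Let $F$ be as in Theorem 3.9(b), and let $R,J,q$ be integers.

(i) If $s\ge1$ and $1\le R\le cn$, there is a space of test vectors of dimension at least $cn^sR^m$, supported in $a\le CR$, on which $|\mathcal E(u)|\ge\exp(-CR^{d/g})\|u\|_2^2$.

(ii) If $s=0$, $1\le J\le q$ and $2^Jq\le cn$, there is a space of test vectors of dimension $Jq^g$, supported in $a\le C2^Jq$, on which $|\mathcal E(u)|\ge e^{-Cq}\|u\|_2^2$.

*Proof in the non-polyharmonic case.* We prove (i) and (ii) together, taking $J=1$ and $q=R$ in (i). The form $\mathcal E$ need not be definite, because of the boundary of the cone. We therefore concentrate $\hat u$ near interior points.

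*Step 1: the filter.* Let

$$
\psi(\lambda,\xi)=\psi_0(\lambda)\prod_{k=1}^{d-1}\frac{1+e^{i\omega_k}}2,\qquad \psi_0(\lambda)=\text{const}\cdot e^{-A_0\lambda}(1-e^{-\lambda}).
$$

Normalize $\psi_0$ so that its maximum, attained at $\lambda_0=\log(1+1/A_0)$, equals $1$. Fix an integer $A_0\ge2$ so large that $|\xi|\le\lambda_0$ implies $|\omega|_\infty<\pi$. On the closed cone, $|\psi|\le1$, with equality only at $(\lambda_0,0)$, and $\psi$ tends to zero at infinity.

Choose a smooth function $0\le\chi\le1$ supported in $\{|\lambda-\lambda_0|<\lambda_0/4,\ |\xi|<\lambda_0/4\}$ and equal to $1$ on an open neighbourhood $\Omega_0$ of $(\lambda_0,0)$. The sets $2^{-j}\Omega_0$ are disjoint, and

$$
\theta=\sup_{\overline{\mathcal C}\setminus\Omega_0}|\psi|\in(0,1).
$$

Fix an integer $B$ so large that the box $\Omega_1=\{|\lambda-\lambda_0|\le1/B,\ |\omega|_\infty\le\pi/B\}$ lies in $\Omega_0$ and $|\psi|^2\ge\theta^{1/4}$ on it.

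*Step 2: the test vectors.* Let $T=A_1q$, where the integer $A_1\ge\max\{B,2\nu\}$ is chosen in Step 5. Let $Z$ be the set of $z\in\mathbb Z^{d-1}_{\geq 0}$ with $z_i<q$ for $i<m$ and $z_i<n/(2B)$ for $i\ge m$. For a coefficient vector $v=(v_{j,a,z})$, define $u$ by

$$
\hat u=\sum_{j=0}^{J-1}\Psi_j,\qquad \Psi_j(\lambda,\xi)=(\psi^TP_j)(2^j\lambda,2^j\xi),
$$

$$
P_j=\sum_{a=0}^{q-1}e^{-a\lambda}P_{j,a}(\omega),\qquad P_{j,a}(\omega)=\sum_{z\in Z}v_{j,a,z}\,e^{iB\omega\cdot z}.
$$

The indices occurring in $\psi^TP_j$ satisfy $A_0T\le a\le(A_0+2)T$. They also satisfy $z_i\le2T\le a$ for $i<m$, and $z_i<T+n/2$ for $i\ge m$. Recall that $J=1$ if $s\ge1$. So $u$ is a test vector when $2^Jq\le cn$, and Lemma 5.2 applies. Young's inequality gives $\|u\|_2\le C^T\|v\|_2$.

Put $\chi_j=\chi(2^j\cdot)$ and split $\Phi=\Phi_0+\Phi_1$, where

$$
\Phi_0=e^{-\lambda}\sum_j\chi_j|\Psi_j|^2,\qquad \Phi_1=e^{-\lambda}\Big(\sum_j(1-\chi_j)|\Psi_j|^2+\sum_{j\ne j'}\overline{\Psi_j}\Psi_{j'}\Big).
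$$

The constants in Steps 3 and 4 do not depend on $A_1$.

*Step 3: the main term.* Since $\Phi_0$ has compact support inside $\mathcal C$, integration by parts gives

$$
\int_{\mathcal C}(\mathcal D^\nu\Phi_0)\,W^{\zeta+\nu}=(\zeta+1)\cdots(\zeta+\nu)\int_{\mathcal C}\Phi_0W^\zeta .
$$

The product in front is nonzero because $\beta+d\notin\{2,4,\dots\}$.

Rescale the $j$-th term of the last integral by $2^j$, which produces a factor $2^{j\beta}\ge C^{-q}$, and restrict it to $\Omega_1$. In $\omega$ use Parseval's identity. In $e^{-\lambda}$ use the following fact: on a fixed interval, a polynomial of degree less than $q$ has $L^2$-norm at least $C^{-q}$ times the norm of its coefficient vector. This holds because the orthonormal Legendre polynomials of that interval, up to degree $q$, have coefficients of size at most $C^q$. We obtain

$$
\Big|\int_{\mathcal C}(\mathcal D^\nu\Phi_0)\,W^{\zeta+\nu}\Big|\ge C^{-q}\theta^{T/4}\|v\|_2^2 .\tag{5.5}
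$$

*Step 4: the remainder.* Write $\psi^{[j]}=\psi(2^j\cdot)$ and $S_j=\sum_a|P_{j,a}(2^j\omega)|$. For $0\le i\le\nu$,

$$
|\partial_\lambda^i\Psi_j|\le C(2^jT)^\nu\,|\psi^{[j]}|^{T-\nu}S_j,\qquad |\psi^{[j]}|\le C2^j\min\{1,\lambda\}.
$$

Within the cone, $|\psi^{[j]}\psi^{[j']}|\le\theta$ on the support of the $(j,j')$ term of $\Phi_1$, including when $j=j'$. Use $\nu$ powers of this product to absorb the negative powers of $\lambda$ in $\mathcal D^\nu$. Since $2^j\le2^q$, Leibniz's rule gives

$$
|\mathcal D^\nu\Phi_1|\le C^q\,T^{2\nu}\theta^{T-2\nu}e^{-\lambda}\Big(\sum_jS_j\Big)^2 .
$$

Now $\int_{|\xi|}^\infty e^{-\lambda}W^{\zeta+\nu}d\lambda\le Ce^{-|\xi|/2}$. Also $|P_{j,a}(2^j\omega)|^2$ is $2\pi$-periodic with mean $\sum_z|v_{j,a,z}|^2$. By the Cauchy–Schwarz inequality and $T^{2\nu}\theta^{T/2}\le C$,

$$
\int_{\mathcal C}|\mathcal D^\nu\Phi_1|\,W^{\zeta+\nu}\le C^q\theta^{T/2}\|v\|_2^2 .\tag{5.6}
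$$

*Step 5: conclusion.* Fix $A_1$ so large that the bound in (5.6) is at most half the bound in (5.5) for all $q\ge1$. Then $|\mathcal E(u)|\ge e^{-Cq}\|v\|_2^2$. In particular $v\mapsto u$ is injective, and $|\mathcal E(u)|\ge e^{-Cq}\|u\|_2^2$. The dimension of the space is $Jq\,\#Z$. This equals $Jq^d$ if $s=0$, and is at least $cq^mn^s$ if $s\ge1$. ∎

*Proof in the Laplace case.* (i) Let $Z$ be the set of $z\in\mathbb Z_{\ge0}^{d-1}$ with $z_i<R$ for $i<m$ and $z_i<n$ for $i\ge m$. Take

$$
\hat u=e^{-R\lambda}(1-e^{-\lambda})^\nu\sum_{a=0}^{R-1}e^{-a\lambda}P_a(\omega),
$$

where the $P_a$ are trigonometric polynomials with frequencies in $Z$. For $R\le cn$, $u$ is a test vector.

Let $\mathbb T=[0,2\pi)^{d-1}$, and write $\xi(\omega)$ for the point with coordinates $\omega$. There are distinct $k_1,\dots,k_R\in\mathbb Z^{d-1}$ such that, for all $\omega\in\mathbb T$,

$$
\lambda_i(\omega):=|\xi(\omega+2\pi k_i)|\in[1,\lambda_*],\qquad \lambda_*=CR^{1/(d-1)} .
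$$

For $i\ne j$, the function $\lambda_i^2-\lambda_j^2$ is affine in $\omega$, with gradient of length at least $c$. So there is a set $\mathbb G\subset\mathbb T$, of at least half the measure, on which all these differences have modulus at least $cR^{-2}$.

On $\mathbb G$ the $R$ nodes $e^{-\lambda_i}$ are separated by at least $e^{-C\lambda_*}$. Their Lagrange polynomials thus have coefficients of size at most $e^{C\lambda_*R}$. Restricting (5.4) to the disjoint sets $\mathbb G+2\pi k_i$ and using the periodicity of the $P_a$ gives

$$
|\mathcal E(u)|\ge e^{-C\lambda_*R}\sum_a\int_{\mathbb G}|P_a|^2\,d\omega .
$$

On the coefficient space $\mathbb C^Z$, the form $P\mapsto|\mathbb T|^{-1}\int_{\mathbb G}|P|^2$ has eigenvalues in $[0,1]$ and trace at least $\#Z/2$. So at least $\#Z/3$ of its eigenvalues are at least $1/4$. Take each $P_a$ in the span of the corresponding eigenvectors. This gives a space of dimension at least $R^mn^s/3$ on which $|\mathcal E(u)|\ge e^{-C\lambda_*R}\|u\|_2^2$. Finally, $\lambda_*R=CR^{d/g}$.

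(ii) Use $\psi_0$ as before, and now let $\theta=\sup\{\psi_0(\lambda):\lambda\ge0,\ |\lambda-\lambda_0|\ge\lambda_0/4\}<1$. Choose an integer $B$ so large that $\psi_0(|\xi|)^2\ge\theta^{1/4}$ on some $\omega$-cube of side $2\pi/B$ centred on the sphere $|\xi|=\lambda_0$. With $T=A_1q$ and $A_1\ge\max\{B,\nu\}$, take

$$
\hat u=\sum_{j=0}^{J-1}\psi_0(2^j\lambda)^T\sum_{z\in\{0,\dots,q-1\}^{d-1}}v_{j,z}\,e^{i2^jB\omega\cdot z}.
$$

As in Step 2, $u$ is a test vector and $\|u\|_2\le C^T\|v\|_2$.

Expand the square in (5.4). After rescaling, Parseval's identity on the chosen cube shows that the terms with $j=j'$ contribute at least $C^{-q}\theta^{T/4}\|v\|_2^2$. For $j\ne j'$,

$$
|\xi|^{-1}\psi_0(2^j|\xi|)^T\,\psi_0(2^{j'}|\xi|)^T\le C^q\theta^{T-1},
$$

so the other terms contribute at most $C^q\theta^T\|v\|_2^2$ in modulus. A large $A_1$ finishes the proof as in Step 5. The dimension is $Jq^{d-1}$. ∎

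*Proof of Theorem 3.9(b).* Let $s\ge1$. Lemma 5.3(i) gives a sub-matrix of order at most $Cn^sR^m$ with at least $cn^sR^m$ singular values above $h^\beta\exp(-CR^{d/g})$. By (5.1), every $\tilde K$ of rank at most $cn^sR^m$ satisfies

$$
\|K-\tilde K\|_{\max}\ge Mn^{-\tau}e^{-CR^{d/g}},\qquad \|K-\tilde K\|_2\ge Nn^{-(\beta+d)}e^{-CR^{d/g}} .
$$

For $t=\tau$ or $t=\beta+d$, take $R=\lfloor c_2\min\{n,L_t^{g/d}\}\rfloor$ with $c_2$ small. If $R\ge1$, this proves the claim. If $R=0$, then $L_t\le C$ and part (a) applies.

Let $s=0$. Take $q=\lfloor c_2L\rfloor$ and $J=\min\{q,\lfloor\frac13\log_2n\rfloor\}$, so that $2^Jq\le n^{5/6}$. Lemma 5.3(ii) gives a sub-matrix of order at most $e^{Cq}$ with $k=Jq^g$ singular values above $h^\beta e^{-Cq}$. For $\beta<0$ and small $c_2$, (5.1) gives $r_\delta\ge k/2$.

For the remaining claims, multiply the points of this sub-matrix by the largest odd integer $t$ that keeps all their coordinates in $[-\frac12,\frac12]$. The new points lie on the grids, and $th\ge c/(2^Jq)\ge e^{-Cq}$. On test vectors the quadratic form is multiplied by $t^\beta$. So the new sub-matrix has $k$ singular values above $e^{-Cq}$.

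Let $\epsilon=e^{-C_2q}$ and $S=h\{0,\dots,\lfloor\epsilon n\rfloor\}^d$. Replace each new source $y$ by the average over $y+S$, and each new target $x$ by the average over $x-S$. For large $C_2$, these sets are disjoint and lie in the grids. Each entry changes by at most $\epsilon e^{Cq}$, with $C$ independent of $C_2$. So for large $C_2$, $k$ singular values stay above half of the previous bound.

Each of the two averaging matrices has norm $(\#S)^{-1/2}$, and $\#S\ge\epsilon^dN$. Hence $K$ itself has $k$ singular values above $Ne^{-Cq}$. For small $c_2$, (5.1) gives $p_\delta\ge k/2$, and also $r_\delta\ge k/2$ when $\beta\ge0$. Since $k\ge cL^g\min\{L,\log N\}$, the proof is complete. ∎

### 5.3. Specific results

**Corollary 5.4.** Let the targets be gridded. Fix a sufficiently small tolerance $\delta$, measured relative to $\|K\|_{\max}$ as in [19]. As $N\to\infty$, the least rank behaves as follows. In the first two rows the implied constants may depend on $\delta$.

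| Kernel | Vertex | Hyper-surface, $1\le s<d$ |
|---|---|---|
| $1/r,\ e^{ir}/r,\ H_2^{(1)}(r)$ | $O(1)$ | $\asymp\log N$ |
| $\log r$ | $O(1)$ | $\asymp\log N$ |
| $r,\ \sin r,\ (1+r)^{-1/2},\ e^{-r}$ | $O(L^{d+1})$ | $\asymp\delta^{-2s/(s+2)}$ |

*Proof.* The first and last rows follow from the main theorems and Remark 3.11.

For $\log r$ and $s\ge1$, the upper bound follows from (4.2), since $\|K\|_{\max}\asymp\log N$. For the lower bound use (5.2) with $B=\lceil n^{1-\delta}\rceil$. The diagonal entries have modulus $\asymp\log n$ and the other entries are $O(\delta\log n)$, so Lemma 3.6(ii) applies as before.

For $\log r$ and $s=0$, we have $\log|x-y|=\max\{\log|x|,\log|y|\}+O(1)$. Rounding $\log|y|$ to a multiple of $\delta\|K\|_{\max}/2$ leaves $O(1/\delta)$ distinct columns, and the error is within the tolerance for large $N$. ∎

The next table lists our upper bounds on $r_\delta$ in 1D, 2D and 3D, up to constants, for kernels of order $\beta$. The edge and face rows assume $\delta\le n^{-\tau}$. We write $L_*=\min\{L,\log N\}$ if $\beta\ne0$, and $L_*=\log N$ if $\beta=0$.

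| Interaction | 1D | 2D | 2D, harmonic | 3D | 3D, harmonic |
|---|---|---|---|---|---|
| Vertex | $LL_*$ | $L^2L_*$ | $LL_*$ | $L^3L_*$ | $L^2L_*$ |
| Edge | – | $N^{1/2}L_\tau$ | $N^{1/2}L_\tau^{1/2}$ | $N^{1/3}L_\tau^2$ | $N^{1/3}L_\tau^{4/3}$ |
| Face | – | – | – | $N^{2/3}L_\tau$ | $N^{2/3}L_\tau^{2/3}$ |

For $1/r$ on face-sharing cubes in 3D, we have $M=n$ and $\tau=1$. An absolute error $\epsilon\le1$ corresponds to $\delta=\epsilon/n$, so $L_\tau=\log(2/\epsilon)$. Theorems 3.8(b) and 3.9(b) then give the example in the abstract.

## 6. Consequences for weak admissibility in higher dimensions

The HODLR$d$D format [19] compresses far-field and vertex-sharing blocks but no other neighbouring blocks, and later formats build on this choice [18]. The exclusion of hyper-surface blocks was supported by upper bounds and experiments. For kernels of exact order $\beta$ on large uniform grids, Theorem 3.9(a) shows that no compression method can bring such a block below rank $cN^{s/d}$ once $\delta\le n^{-\tau}$. The same holds in the spectral norm for $\beta>-d$ once $\delta\le n^{-(\beta+d)}$.

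The hyper-surface ranks tabulated in [19] use the spectral tolerance $10^{-12}$. For the grid sizes used there, this lies below the threshold, so the observed power growth agrees with our theorems.

The polylogarithmic bounds concern the other regime. They are existence statements about entrywise error. They do not assert that cross approximation attains these ranks, or that the resulting matrix-vector products have small relative error.

## 7. Conclusion

For asymptotically smooth kernels and gridded sources, we have improved both main bounds of [19]. At fixed tolerance the hyper-surface max-rank is at most polylogarithmic in $N$, and the vertex max-rank is bounded when $\beta\ne0$.

For gridded targets, large $N$ and small $\delta$, our upper and lower bounds agree up to constants in the following cases.

- **Hyper-surfaces above the threshold.** They agree for every kernel of exact order $\beta$: for $p_\delta$ when $\beta>-d$, and for $r_\delta$ when $\beta>0$. When $\beta<0$ they agree for $r_\delta$ if $\delta$ is fixed, or if $\delta$ is at most a fixed negative power of $N$.
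- **Hyper-surfaces below the threshold.** They agree for the kernels of Theorem 3.9(b).
- **Vertices.** They agree for the same kernels when $L\le\sqrt n$: for $r_\delta$ if $\beta\ne0$, and for $p_\delta$ if $\beta>-d$.

Above the threshold, logarithmic gaps remain for $r_\delta$ in the other cases with $\beta\le0$. We have not determined the sharp power of the logarithm at high accuracy for higher polyharmonic kernels or for non-homogeneous kernels.

## References

[1] N. Alon, Problems and results in extremal combinatorics I, *Discrete Math.* 273 (2003), 31–53.

[2] N. Alon, T. Lee, A. Shraibman and S. Vempala, The approximate rank of a matrix and its algorithmic applications, *Proc. STOC*, 2013.

[3] *Skeleton approximation in the Chebyshev norm and Hilbert numbers*, preprint, arXiv:2612.08098.

[4] G. Beylkin, R. Coifman and V. Rokhlin, Fast wavelet transforms and numerical algorithms I, *Comm. Pure Appl. Math.* 44 (1991), 141–183.

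[5] D. Braess and W. Hackbusch, Approximation of $1/x$ by exponential sums in $[1,\infty)$, *IMA J. Numer. Anal.* 25 (2005), 685–697.

[6] S. Budzinskiy, When big data actually are low-rank, or entrywise approximation of certain function-generated matrices, arXiv:2407.03250.

[7] B. Carl and A. Pajor, Gelfand numbers of operators with values in a Hilbert space, *Invent. Math.* 94 (1988), 479–504.

[8] R. A. DeVore, Deterministic constructions of compressed sensing matrices, *J. Complexity* 23 (2007), 918–925.

[9] R. L. Frank and E. H. Lieb, Inversion positivity and the sharp Hardy–Littlewood–Sobolev inequality, *Calc. Var. Partial Differential Equations* 39 (2010), 85–99.

[10] K. Glau and M. Mahlstedt, Improved error bound for multivariate Chebyshev polynomial interpolation, *Int. J. Comput. Math.* 96 (2019), 2302–2314.

[11] L. Greengard and V. Rokhlin, A fast algorithm for particle simulations, *J. Comput. Phys.* 73 (1987), 325–348.

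[12] G. Grubb, Singular Green operators and their spectral asymptotics, *Duke Math. J.* 51 (1984), 477–528.

[13] W. Hackbusch, B. N. Khoromskij and R. Kriemann, Hierarchical matrices based on a weak admissibility criterion, *Computing* 73 (2004), 207–243.

[14] K. Höllig, Approximationszahlen von Sobolev-Einbettungen, *Math. Ann.* 242 (1979), 273–281.

[15] V. A. Kandappan, V. Gujjula and S. Ambikasaran, HODLR2D: A new class of hierarchical matrices, arXiv:2204.05536.

[16] V. A. Kandappan, V. Gujjula and S. Ambikasaran, HODLR3D: Hierarchical matrices for $N$-body problems in three dimensions, arXiv:2307.16303.

[17] B. S. Kashin, The diameters of octahedra, *Uspekhi Mat. Nauk* 30:4 (1975), 251–252.

[18] R. Khan and S. Ambikasaran, New hierarchical matrices for fast kernel matrix-vector products with applications to Gaussian processes and kernel ridge regression, arXiv:2610.40195.

[19] R. Khan, V. A. Kandappan and S. Ambikasaran, HODLR$d$D: A new black-box fast algorithm for $N$-body problems in $d$-dimensions with guaranteed error bounds, *J. Comput. Phys.* 501 (2024); arXiv:2209.05819.

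[20] V. E. Maiorov, Discretization of the problem of diameters, *Uspekhi Mat. Nauk* 30:6 (1975), 179–180.

[21] M. Riesz, L'intégrale de Riemann–Liouville et le problème de Cauchy, *Acta Math.* 81 (1949), 1–223.

[22] S. Singh and S. Ambikasaran, Rank of matrices arising out of singular kernel functions, arXiv:2510.14920.

[23] N. Srebro and A. Shraibman, Rank, trace-norm and max-norm, *Proc. COLT*, 2005.

[24] M. Udell and A. Townsend, Why are big data matrices approximately low rank?, *SIAM J. Math. Data Sci.* 1 (2019), 144–160.
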